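# A sharp efficiency bound for scanning a continuous instrument with nonrandom missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguli & Todem (2021) proposed to analyse nonrandom missing data by dichotomizing a continuous instrument at every threshold and integrating the resulting estimators. We ask how much information such a scan is guaranteed to retain when the instrument is only known to act monotonically on the outcome. On the original scale of the instrument the guarantee can be zero. On the log-odds scale, with inverse-variance weights and a variance-stabilized residual, the efficiency for the tilting parameter is always at least

$$
\min_{L>0}\frac{2(1+L/\sinh L)^2}{3+3L/\sinh L+L^2/(\cosh L-1)}=0.64278\ldots .
$$

The constant is sharp, and is approached by staircases with steps equally spaced in log-odds. No other scale gives a larger constant, and no other power of the variance gives a positive one. No fixed number of moments or thresholds has a positive guarantee, even if an oracle chooses the thresholds. We also give bounds for unstabilized residuals and for the population mean.

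## 1 Introduction

When the chance of observing an outcome depends on its value, the observed data do not determine its law without further structure. A nonresponse instrument, which predicts the outcome but is excluded from the response mechanism, can supply that structure (Wang et al., 2014; Shao & Wang, 2016).

Let $y$ be the outcome and $\delta$ its response indicator. Let $x=(u,z)$ be fully observed, with $z$ a continuous instrument. We work in the exponential tilting model of Kim & Yu (2011),

$$
\pi=\operatorname{pr}(\delta=1\mid y,x)=(1+O)^{-1},\qquad O=\exp\{g(u)+\gamma y\},\tag{1}
$$

where $g$ is unspecified. The residual $\rho=\delta/\pi-1$ has mean zero given $(y,x)$, so functions of $x$ generate estimating equations for $\gamma$. Shao & Wang (2016) used the indicators of finitely many strata of $z$. Ganguli & Todem (2021) instead compute one estimator for each dichotomization of $z$ and integrate over the threshold, with either fixed or inverse-variance weights. They argue, largely from simulations, that this is the conservative choice when a good threshold is unknown.

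Their argument invites a precise question. *Is there a fraction of the information that scanning always retains, whatever the shape of the association between instrument and outcome?* The prototype of such a statement is the bound 0.864 of Hodges & Lehmann (1956) for the Wilcoxon test.

Fully efficient procedures are known. They estimate the efficient score (Morikawa & Kim, 2021; Miao et al., 2024), or combine a growing number of moments or estimators through their full covariance matrix (Chen et al., 2016; Ai et al., 2020). These results do not answer the question, because a scan ignores all correlations between thresholds. The closest guarantees we know for simple rules under monotonicity vanish as the number $n$ of ordered values grows. The maximin contrast of Abelson & Tukey (1963) has efficiency of order $1/\log n$. The best single split retains a fraction $1/(1+\log 2n)$ of the squared correlation of any monotone fit, and this order cannot be improved (Klusowski, 2020; Klusowski & Tian, 2021).

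We show that a suitably scaled scan removes this logarithmic loss, and we determine the best constant. The main tool is a sharp inequality for the Ornstein–Uhlenbeck kernel on positive measures. Conditions are listed in the Appendix, and all proofs are in the Supplementary Material that follows the references.

## 2 The scanning method

Let $a(x)>0$ be a working weight; the unweighted procedure has $a=1$. Put $q=E\{a(1-\delta)\}$, and write $E_0f=E\{a(1-\delta)f\}/q$ for expectation among weighted nonrespondents. Let $F_a(\cdot\mid u)$ be the conditional distribution function of $z$ under this law. The rank $t=F_a(z\mid u)$ is then uniform and independent of $u$ under $E_0$.

We index a threshold by half of its log-odds:

$$
p_\xi=\frac1{1+e^{-2\xi}},\qquad \phi_\xi(t)=\frac{p_\xi-I(t\le p_\xi)}{\{p_\xi(1-p_\xi)\}^{1/2}} .
$$

As in Anderson & Darling (1952), this makes the correlation stationary:

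$$
E_0(\phi_\xi\phi_{\xi'})=e^{-|\xi-\xi'|}.\tag{2}
$$

The scan runs over a window $|\xi|\le T$, which may be arbitrarily wide.

Let $v$ be a function of $u$ to which the analyst wishes to adapt. The main cases are constant $v$, which gives a pooled scan, and $v=u$. Let $\mathcal F_T$ be generated by $v$ and $\{\phi_\xi:|\xi|\le T\}$. Define the first stage and the strength of a threshold by

$$
m=E_0(y\mid\mathcal F_T)-E_0(y\mid v),\qquad d_\xi(v)=E_0(y\phi_\xi\mid v)=E_0(m\phi_\xi\mid v).
$$

The strength is estimable by regressing $y\phi_\xi$ on $v$ with weights $a\delta O$.

Our only shape assumption is that $m$ is monotone in $t$. It holds if $E(y\mid u,z,\delta=0)$ is nondecreasing in $z$. This in turn holds if the law of $y$ given $(u,z)$ has increasing likelihood ratio in $z$, a property that is preserved on multiplying by $1-\pi$.

To avoid choosing among multiple roots, we compute each scan statistic by one Newton step, with cross-fitting as in Chernozhukov et al. (2018). One half of the sample provides pilot estimators $\bar\gamma,\bar g,\hat a,\hat t,\hat d_\xi$, and hence $\bar O$ and $\bar\rho$. Let $P_n$ denote the average over the other half. With $\hat f_\xi=\hat a\,\hat d_\xi(v)\phi_\xi(\hat t)$, put

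$$
W_\xi=P_n(\hat f_\xi\,\delta\bar Oy),\qquad \tilde\gamma_\xi=\bar\gamma-P_n(\hat f_\xi\bar\rho)/W_\xi .
$$

For a finite positive measure $\lambda\neq0$ on $[-T,T]$, the integrated estimator is

$$
\hat\gamma=\frac{\int\tilde\gamma_\xi W_\xi\,\lambda(d\xi)}{\int W_\xi\,\lambda(d\xi)}
=\bar\gamma-\frac{\int P_n(\hat f_\xi\bar\rho)\,\lambda(d\xi)}{\int W_\xi\,\lambda(d\xi)}.\tag{3}
$$

The last expression serves as the definition if some $W_\xi$ vanishes.

For the mean $\theta=E(y)$ we take $a=\hat a=1$ and an estimator $\hat m_0$ of $m_0(u)=E_0(y\mid u)$. Integrating the scan estimators of $\theta$ with the same weights gives

$$
\hat\theta=P_n\{\hat m_0+\delta(1+\bar O)(y-\hat m_0)\}+(\hat\gamma-\bar\gamma)P_n\{\delta\bar Oy(y-\hat m_0)\}.
$$

In both cases the two halves are then exchanged and the results averaged.

Suppose that $a=1$, that $v$ is constant, and that $z$ is independent of $u$ among nonrespondents, with distribution function $F$. Then $\phi_\xi\rho$ is a contrast of the two estimating functions used by Ganguli & Todem (2021). Their integral over the values of $z$ corresponds to $\lambda(d\xi)=dF^{-1}(p_\xi)$. We propose instead

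$$
\lambda_T=\text{Lebesgue measure on }[-T,T]+\tfrac12\varepsilon_{-T}+\tfrac12\varepsilon_T,\tag{4}
$$

where $\varepsilon_s$ is the unit mass at $s$.

## 3 Theory

Let $\mathcal H_T$ consist of the square-integrable $\mathcal F_T$-measurable functions $h$ with $E_0(h\mid v)=0$. Put

$$
k=E_0(a/\pi\mid v,t),\qquad V(h)=\frac{E_0(kh^2)}{q\{E_0(hm)\}^2},\qquad h_\lambda=\int d_\xi\phi_\xi\,\lambda(d\xi).
$$

When $a=1$, also put $H=E_0\{(y-m_0)^2\}$ and

$$
V_\theta(h)=\operatorname{var}(y)+qE_0\left[\frac1\pi\left\{y-m_0-\frac{Hh}{E_0(hm)}\right\}^2\right].
$$

**Theorem 1.** *Under Conditions 1–4, $n^{1/2}(\hat\gamma-\gamma)\to N\{0,V(h_\lambda)\}$ in distribution. If $a=1$, then $n^{1/2}(\hat\theta-\theta)\to N\{0,V_\theta(h_\lambda)\}$ in distribution.*

A scan thus acts as the single estimating function $ah_\lambda\rho$. We compare it with the best function of the instrument through

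$$
\operatorname{eff}(h)=\inf_{h'\in\mathcal H_T}V(h')\big/V(h).
$$

Let $\kappa(x)=E(\rho^2\mid x)/\operatorname{pr}(\delta=0\mid x)$. For $v=u$, the reciprocal of the infimum increases, as $T\to\infty$, to

$$
\inf_f E\big[(1-\delta)\{E(y\mid x,\delta=0)-f(u)\}^2/\kappa(x)\big],
$$

by orthogonal projection. This is the semiparametric information for $\gamma$ under the restriction $E(\rho\mid x)=0$ with $g$ unknown (Chamberlain, 1992). A bound that is uniform in $T$ therefore applies, in the limit, to the semiparametric efficiency.

Let $R=\operatorname{ess\,sup}k/\operatorname{ess\,inf}k$. We call the residual *stabilized* if $R=1$. This occurs in two important cases:

- for the unweighted pooled scan when $\gamma=0$, which is the case relevant to testing missingness at random;
- for every $\gamma$ and $v$ when $a=1/\kappa$, a weight that need only be estimated consistently.

When $R=1$, the limit $qE_0(d_\xi^2)$ of $W_\xi$ is proportional to the inverse asymptotic variance of $\tilde\gamma_\xi$.

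To state the main result, define

$$
f_1(L)=\frac L{\sinh L},\qquad f_2(L)=\frac{L^2}{\cosh L-1},\qquad c(L)=\frac{2(1+f_1)^2}{3+3f_1+f_2}.
$$

Let $c_*=\min_{L>0}c(L)=0.64278\ldots$, attained at $L_*\approx4.81$.

**Theorem 2.** *Assume Conditions 1 and 2. If $R=1$, then for every $T$,*

$$
\operatorname{eff}(h_{\lambda_T})\ge c_* .
$$

*For each value of $\gamma$, no larger constant is valid for all such models and all $T$. For general $R$,*

$$
\operatorname{eff}(h_{\lambda_T})\ge\frac{4Rc_*}{\{R+1+(R-1)(1-c_*)^{1/2}\}^2}.\tag{5}
$$

*If $\gamma\ne0$, the right side of (5) cannot be replaced by a number exceeding $4Rc_*/(R+1)^2$, even for $a=1$.*

The bound involves neither the smoothness of the first stage nor the law of the instrument. A single jump in the first stage has limiting efficiency $2/3$, so it is not least favourable. The constant $c_*$ is approached by long staircases whose steps are $2L_*$ apart in log-odds.

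For the mean there is a guarantee that needs no working weight.

**Corollary 1.** *Assume Conditions 1 and 2, $a=1$ and $1/2\le\pi_-\le\pi\le\pi_+$. Then*

$$
\inf_{h\in\mathcal H_T}V_\theta(h)\big/V_\theta(h_{\lambda_T})\ge c_*\,\pi_-/\pi_+ .
$$

We next ask whether other weights could do better. For the rest of this section let $R=1$ and let $v$ be constant. Give threshold $\xi$ the weight $\{\text{asymptotic variance of }\tilde\gamma_\xi\}^{-b}\lambda(d\xi)$, where $b\ge0$. The two rules of Ganguli & Todem (2021), applied to $\gamma$, have $b=0$ and $b=1$. For nondecreasing $m$, the resulting instrument function and its guarantee are

$$
h_{b,\lambda}=\int d_\xi^{\,2b-1}\phi_\xi\,\lambda(d\xi),\qquad G_T(b,\lambda)=\inf_m\operatorname{eff}(h_{b,\lambda}).
$$

The infimum is over nonzero nondecreasing $m\in\mathcal H_T$, each of which occurs in model (1).

**Theorem 3.** *For each $b\ge0$,*

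$$
\lim_{T\to\infty}\sup_\lambda G_T(b,\lambda)=\begin{cases}c_*,&b=1,\\0,&b\ne1.\end{cases}
$$

*Moreover, with $\ell(s)=\int e^{-2|\xi-s|}\lambda(d\xi)$,*

$$
G_T(1,\lambda)\le16\min_{|s|\le T}\ell(s)\Big/\max_{|s|\le T}\ell(s).\tag{6}
$$

If $F$ is normal or has bounded support, the mass that $dF^{-1}(p_\xi)$ gives to $[\xi,\xi+1]$ tends to zero as $\xi\to\infty$. By (6), integration on the original scale of such an instrument has a guarantee tending to zero.

The last theorem bounds the usual competitors on any window. The extremal first stage in part (ii) is a continuous version of the Abelson–Tukey contrast.

**Theorem 4.** *For every $T$ and every positive integer $J$:*

*(i) every fixed weighting has $G_T(0,\lambda)\le4/(3+e^{2T})$;*

*(ii) there is a monotone $m$ for which every choice of $J$ thresholds in the window, optimally combined, has efficiency at most $J/(1+T)$;*

*(iii) for any $J$ fixed functions in $\mathcal H_T$, there is a monotone $m$ for which their optimal combination has efficiency at most $J/(1+T)$.*

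## 4 Illustration

Table 1 evaluates these bounds. Its first column corresponds to the range of percentiles used in the simulations of Ganguli & Todem (2021).

**Table 1.** Worst-case efficiency over monotone first stages, for $R=1$

| Window of percentiles | 10–90 | 1–99 | 0.1–99.9 |
|---|---|---|---|
| Inverse-variance scan with (4) | ≥ 0.642 | ≥ 0.642 | ≥ 0.642 |
| Scan with any fixed weights | ≤ 0.334 | ≤ 0.040 | ≤ 0.004 |
| One oracle threshold, or one fixed moment | ≤ 0.477 | ≤ 0.304 | ≤ 0.225 |
| Two oracle thresholds, or two fixed moments | ≤ 0.954 | ≤ 0.607 | ≤ 0.450 |

For a smooth first stage the loss can be much smaller than the worst case. If $E_0(y\mid t)=t$, then $d_\xi=\{p_\xi(1-p_\xi)\}^{1/2}/2$ and $h_{\lambda_T}\to\frac14\log\{t/(1-t)\}$ as $T\to\infty$. The limiting efficiency is $9/\pi^2\approx0.912$, against $3/4$ for the best single threshold.

## 5 Discussion

Scanning is conservative in a precise sense, provided that thresholds are spread evenly in log-odds and weighted by inverse variance. On the log-odds scale each threshold is equally redundant with its neighbours, so ignoring their correlation has a bounded cost.

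The heart of Theorem 2 is a statement about monotone functions on $(0,1)$. It applies equally to the integration of Wald estimators in a homoscedastic linear instrumental variable model. The easy inequalities $E_0h^2\le2E_0(hm)$ and $E_0m^2\le E_0(hm)$ for $h=h_{\lambda_T}$ are analogues of Hardy's inequality and of its reverse for monotone functions (Renaud, 1986). Together they give only $1/2$, because their extremals differ.

Our results concern first-order variances at a fixed law, and do not cover weak or nonmonotone instruments. We have determined the best constant for $R=1$. For $R>1$ we have determined it only up to a bounded factor.

## Appendix

*Key regularity conditions*

**Condition 1.** The data are independent and identically distributed under (1). The outcome $y$ and the function $g$ are bounded, and $a$ is bounded away from zero and infinity. The law of $z$ given $u$ is continuous.

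**Condition 2.** For almost every $v$, the first stage $m$ is monotone in $t$, in a direction that may depend on $v$. Also $E_0m^2>0$.

**Condition 3.** The pilots satisfy $|\bar\gamma-\gamma|+\|\bar g-g\|_\infty=o_p(n^{-1/4})$ and $\|\hat t-F_{\hat a}(z\mid u)\|_\infty=O_p(n^{-1/4})$. For the mean, $\|\hat m_0-m_0\|_\infty=O_p(n^{-1/4})$.

**Condition 4.** We have $\|\hat a-a\|_\infty=o_p(1)$, $\sup_{\xi,v}|\hat d_\xi(v)|=O_p(1)$ and $\int E_0(\hat d_\xi-d_\xi)^2\lambda(d\xi)=o_p(1)$.

---

# Supplementary Material: Proofs of the technical results

Write $K(s)=e^{-|s|}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$.

For fixed $v$, a nondecreasing $m\in\mathcal H_T$ is constant on $(0,p_{-T}]$ and on $(p_T,1)$. Being centred, it equals $\int\{p-I(t\le p)\}\,dm(p)$ almost everywhere. Hence, by (2),

$$
m=\int\phi_s\,\mu(ds),\qquad d_\xi=d(\xi)=(K*\mu)(\xi),\tag{S1}
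$$

for a finite positive measure $\mu$ on $[-T,T]$. Conversely, every such $\mu$ defines a nondecreasing $m\in\mathcal H_T$.

## Proof of Theorem 1

Let $\hat f(x,y)$ be computed from the pilot half. Suppose that $\|\hat f\|_\infty=O_p(1)$, that $\hat f$ converges in $L^2$, in probability, to a bounded $f$, and that

$$
\|E\{(1-\delta)\hat f\mid u\}\|_\infty=O_p(n^{-1/4}).\tag{S2}
$$

The difference $\log\bar O-\log O$ is uniformly $o_p(n^{-1/4})$. Taylor expansion therefore gives

$$
P_n(\hat f\bar\rho)=P_n(\hat f\rho)+(\bar\gamma-\gamma)P_n(\hat f\delta\bar Oy)+P_n\{\hat f\delta O(\bar g-g)\}+o_p(n^{-1/2}).
$$

Condition on the pilot half, and recall that $E(\delta O\mid x,y)=1-\pi$. The third term has mean $o_p(n^{-1/2})$ by (S2), and variance $o_p(n^{-1})$. Also $P_n\{(\hat f-f)\rho\}$ has mean zero and variance $o_p(n^{-1})$. Thus

$$
P_n(\hat f\bar\rho)=P_n(f\rho)+(\bar\gamma-\gamma)P_n(\hat f\delta\bar Oy)+o_p(n^{-1/2}),\tag{S3}
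$$

and $P_n(\hat f\delta\bar Oy)\to E\{(1-\delta)fy\}$ in probability.

Take $\hat f=\int\hat f_\xi\,\lambda(d\xi)$ and $f=ah_\lambda$. Under the weight $\hat a(1-\delta)$, the variable $F_{\hat a}(z\mid u)$ is uniform given $u$. The weighted conditional probability of $\{\hat t\le p\}$ therefore differs from $p$ by at most $\|\hat t-F_{\hat a}\|_\infty$, which gives (S2). Since $\|F_{\hat a}-F_a\|_\infty=O_p(\|\hat a-a\|_\infty)$, Conditions 3 and 4 give $\hat f\to f$.

By (S1) and Condition 2, $E_0(h_\lambda y)=E_0(h_\lambda m)=\int E_0(d_\xi^2)\,\lambda(d\xi)>0$. Substituting (S3) into (3) yields

$$
\hat\gamma-\gamma=-\frac{P_n(ah_\lambda\rho)}{qE_0(h_\lambda m)}+o_p(n^{-1/2}).
$$

Because $E(\rho^2\mid x,y)=(1-\pi)/\pi$, we have $E(a^2h_\lambda^2\rho^2)=qE_0(kh_\lambda^2)$. Averaging over the two halves and applying the central limit theorem proves the first claim.

The first term of $\hat\theta$ equals $P_n\{y+\bar\rho(y-\hat m_0)\}$. Applying (S3) with $\hat f=y-\hat m_0$ gives

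$$
\hat\theta-\theta=P_n\{y-\theta+\rho(y-m_0)\}+qH(\hat\gamma-\gamma)+o_p(n^{-1/2}).
$$

The influence function is $y-\theta+\rho\{y-m_0-Hh_\lambda/E_0(h_\lambda m)\}$, whose variance is $V_\theta(h_\lambda)$. ∎

## Two lemmas

Direct evaluation gives

$$
c(4.6)=0.64314\ldots,\qquad c(4.8)=0.64278\ldots,\qquad c(5)=0.64301\ldots .
$$

Hence the minimum of $c$ over $[4.6,5]$ is attained at an interior point $L_*$. We denote this minimum by $c_*$, and will see below that it is global. Put

$$
\omega=f_1(L_*),\qquad\alpha=\frac{2(1-\omega^2)}{c_*}-3,\qquad\beta=\frac{4(1+\omega)}{c_*}-3 .
$$

As $f_1$ decreases, $0.0673<\omega<0.0925$. Together with $c_*<0.6428$, this gives $\alpha>0.084$ and $\beta>3.64$. For all real $w$,

$$
\frac{2(1+w)^2}{c_*}-3-3w=\alpha+\beta w+\frac{2(w-\omega)^2}{c_*}.\tag{S4}
$$

Finally, let $\psi(s)=(\alpha+\beta|s|-s^2)e^{-|s|}$.

**Lemma 1.** *For every $L>0$:*

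*(a) $f_2(L)\le\alpha+\beta f_1(L)$;*

*(b) if $\psi(L)<\psi(0)$, then $f_1(L)^2\le\alpha$.*

*Proof.* (a) After division by $f_1$, the claim is that

$$
\Psi(L)=\alpha L^{-1}\sinh L+\beta-L\coth(L/2)\ge0 .
$$

For $L\le3.5$ this follows from $L\coth(L/2)\le3.5\coth(1.75)<3.72<\alpha+\beta$.

For $L\ge3.5$, the power series gives $\alpha(L^{-1}\sinh L)''\ge\alpha(1/3+L^2/10)>0.13$. On the same range,

$$
\{L\coth(L/2)\}''=2\sum_{j\ge1}j(jL-2)e^{-jL}<0.12,
$$

since every term decreases in $L$ and the value at $3.5$ is $0.110\ldots$. Thus $\Psi$ is convex on $[3.5,\infty)$.

The function $2(1+f_1)^2/c_*-3-3f_1-f_2$ has a local minimum equal to zero at $L_*$. By (S4), it differs from $f_1\Psi$ by $2(f_1-\omega)^2/c_*$. Hence $\Psi(L_*)=\Psi'(L_*)=0$, and convexity gives $\Psi\ge0$ on $[3.5,\infty)$.

(b) For $L\ge3.05$ we have $f_1(L)^2\le f_1(3.05)^2=0.0838\ldots<\alpha$. Now let $L<3.05$. The function $L+2f_1(L)$ is increasing, because

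$$
|f_1'(L)|=f_1(L)(\coth L-1/L)\le\frac{L/3}{1+L^2/6}<\frac12 .
$$

Its value at $3.05$ is less than $3.63$, so $\beta-L>2f_1(L)$. The hypothesis and the inequality $e^L-1\le2\sinh L$ then give

$$
\alpha>\frac{L(\beta-L)}{e^L-1}>\frac{2Lf_1(L)}{e^L-1}\ge f_1(L)^2 .\qquad∎
$$

Part (a) and (S4) imply $c(L)\ge c_*$ for all $L>0$, so $c_*$ is the global minimum.

For a finite positive measure $\mu$ with compact support, define

$$
S_j=\iint|s-s'|^je^{-|s-s'|}\,\mu(ds)\,\mu(ds')\qquad(j=0,1,2).
$$

**Lemma 2.** *For every such $\mu$, $S_2\le\alpha S_0+\beta S_1$.*

*Proof.* We must show that $\iint\psi(s-s')\,\mu(ds)\mu(ds')\ge0$. As $\psi$ is continuous, it suffices to treat probability measures on a fixed finite set.

*Step 1: separating the atoms.* We use the mass-shifting device of Motzkin & Straus (1965). Among the minimizers of the double integral, choose one with the fewest atoms. Denote its atoms by $s_1<\dots<s_M$ and their masses by $\mu_i>0$.

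Suppose that two atoms at distance $L$ satisfy $\psi(L)\ge\psi(0)$. Moving mass $\eta$ from one to the other changes the integral by a quadratic in $\eta$ with leading coefficient $2\{\psi(0)-\psi(L)\}\le0$. This quadratic is minimized at an endpoint, where one atom disappears, contradicting our choice. By Lemma 1(b), therefore,

$$
f_1(s_{i+1}-s_i)^2\le\alpha\qquad(i=1,\dots,M-1).\tag{S5}
$$

*Step 2: localizing the three sums.* On the Sobolev space $H^1(\mathbb R)$, use the inner product $[f,\tilde f]=\frac12\int(f\tilde f+f'\tilde f')$. It has the reproducing property $[f,K(\cdot-s)]=f(s)$. Let $d=K*\mu$. Then $[d,d]=S_0$. Also $\int d^2=S_0+S_1$, because $(K*K)(s)=(1+|s|)e^{-|s|}$. Hence

$$
S_0=\tfrac12\int(d^2+d'^2),\qquad S_1=\tfrac12\int(d^2-d'^2).\tag{S6}
$$

For $S_2$ we use a ground-state substitution. Let $\chi$ be bounded and Lipschitz with $\chi(s_i)=s_i$, and put $D=\sum_i\mu_is_iK(\cdot-s_i)$. The identity $\{(\chi d)'\}^2=(\chi^2d)'d'+d^2\chi'^2$ gives

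$$
[\chi d,\chi d]=\sum_i\mu_is_i^2d(s_i)+\tfrac12\int d^2\chi'^2 .
$$

Moreover $[\chi d,D]=\sum_i\mu_is_i^2d(s_i)$ and $[D,D]=\sum_{i,j}\mu_i\mu_js_is_jK(s_i-s_j)$. Consequently

$$
0\le2[\chi d-D,\chi d-D]=\int d^2\chi'^2-S_2.\tag{S7}
$$

Choose $\chi$ constant on the two half-lines outside $[s_1,s_M]$, and choose $\chi'$ proportional to $d^{-2}$ on each gap $(s_i,s_{i+1})$. A gap of length $L$ then contributes $L^2/\int_{s_i}^{s_{i+1}}d^{-2}$ to $\int d^2\chi'^2$.

*Step 3: summing over the gaps.* On the outer half-lines $|d'|=d$. They contribute positively to $S_0$, and nothing to $S_1$ or to $\int d^2\chi'^2$.

On a gap of length $L$, the function $d$ is a positive combination of $e^\xi$ and $e^{-\xi}$. Write it as $d(\xi)=A\cosh(\xi-\xi_0)$, and put

$$
B=\tfrac12A^2\sinh L,\qquad C=\cosh(s_i+s_{i+1}-2\xi_0)\ge1 .
$$

By (S6), the gap contributes $BC$ to $S_0$ and $Bf_1(L)$ to $S_1$. Its contribution to $\int d^2\chi'^2$ is

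$$
\frac{A^2L^2}{\tanh(s_{i+1}-\xi_0)-\tanh(s_i-\xi_0)}=Bf_1^2\,(C+\cosh L)=B\{f_2+(C-1)f_1^2\}.
$$

It follows from (S7) that

$$
\alpha S_0+\beta S_1-S_2\ge\sum_{\text{gaps}}B\big\{(\alpha+\beta f_1-f_2)+(C-1)(\alpha-f_1^2)\big\}.
$$

Each summand is nonnegative by Lemma 1(a) and (S5). ∎

## Proof of Theorem 2

*The bound for $R=1$.* Write $h=h_{\lambda_T}$ and fix $v$. Changing the signs of both $m$ and $h$ if necessary, we may assume (S1). Put $h_\infty=\int_{\mathbb R}d(\xi)\phi_\xi\,d\xi$. Using (2) and $(K*K*K)(s)=\frac12(3+3|s|+s^2)e^{-|s|}$, we obtain

$$
\|m\|^2=S_0,\qquad\langle h_\infty,m\rangle=S_0+S_1,\qquad\|h_\infty\|^2=\tfrac12(3S_0+3S_1+S_2).\tag{S8}
$$

For $\xi>T$ we have $d(\xi)=e^{T-\xi}d(T)$. By (2), the projection of $\phi_\xi$ on the closed span of $\{\phi_s:|s|\le T\}$ is $e^{T-\xi}\phi_T$. The part of $h_\infty$ coming from $\xi>T$ thus projects to $\frac12d(T)\phi_T$, and similarly on the left. So $h$ is the projection of $h_\infty$, which explains the two atoms in (4). In particular $\langle h,m\rangle=\langle h_\infty,m\rangle$ and $\|h\|\le\|h_\infty\|$.

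Lemma 2 and (S8) now give

$$
c_*\|h\|^2\le(1-\omega^2)S_0+2(1+\omega)S_1=2(1+\omega)\langle h,m\rangle-(1+\omega)^2\|m\|^2 .
$$

This inequality can be averaged over $v$. Completing the square then gives

$$
c_*E_0h^2\le2(1+\omega)E_0(hm)-(1+\omega)^2E_0m^2\le\frac{\{E_0(hm)\}^2}{E_0m^2}.\tag{S9}
$$

When $k$ is constant, $V$ is minimized at $m$, so $\operatorname{eff}(h)$ is the squared correlation of $h$ and $m$. This proves the first claim.

*The bound for general $R$.* We follow the usual proof of Kantorovich's inequality. Rescale so that $1\le k\le R$ and $E_0h^2=E_0m^2=1$. Let $r=\{E_0(hm)\}^2$, so that $r\ge c_*$ by (S9). Put $X=E_0(kh^2)$ and $Y=E_0(km^2)$. The Cauchy–Schwarz inequality gives $\operatorname{eff}(h)\ge r/\{XE_0(m^2/k)\}$, and also

$$
X-Y=E_0\big[\{k-\tfrac12(R+1)\}(h-m)(h+m)\big]\le(R-1)(1-r)^{1/2}.
$$

Since $1/k\le(R+1-k)/R$,

$$
XE_0(m^2/k)\le\frac{X(R+1-Y)}R\le\frac{(R+1+X-Y)^2}{4R}.
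$$

These inequalities give (5).

*Sharpness.* We first realize any first stage (S1) within model (1). Take $a=1$, $g=0$, and $u$ independent of $(z,y)$. Let $P_0$ be the law under which $z$ is uniform and $y=m(z)\pm\sigma(z)$, with an independent fair sign and bounded $\sigma$. Give $(z,y)$ the population law proportional to $(1+e^{-\gamma y})\,dP_0$. Nonrespondents then have law $P_0$, so $t=z$, the first stage is $m$, and

$$
k=1+e^{\gamma m}\cosh(\gamma\sigma).
$$

If $\gamma=0$, this is constant. If $\gamma\ne0$, we can choose $\sigma$ to make $k$ any sufficiently large bounded function, and in particular a constant.

Now take $\mu=\sum_{j=1}^M\varepsilon_{jL_*}$. Summing geometric series shows that $S_1/S_0\to f_1(L_*)$ and $S_2/S_0\to f_2(L_*)$ as $M\to\infty$. For fixed $\mu$, we have $h\to h_\infty$ as $T\to\infty$. Letting $T\to\infty$ and then $M\to\infty$, (S8) shows that the efficiency with constant $k$ tends to $c_*$.

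Finally, fix such a staircase, and let $k$ alternate between $k_0$ and $Rk_0$ on intervals of equal length. Let $h'\in\mathcal H_T$ be the centred version of $(m/k)I(p_{-T}<t\le p_T)$. Let the length of the intervals tend to zero, and then let $T\to\infty$. Both $E_0(h'm)$ and $E_0(kh'^2)$ tend to $(R+1)\|m\|^2/(2Rk_0)$, while $E_0(kh^2)\to\frac12(R+1)k_0\|h_\infty\|^2$. Hence $V(h')/V(h)$ tends to $4R/(R+1)^2$ times the squared correlation of $h_\infty$ and $m$. Letting $M\to\infty$ proves the last claim. ∎

## Proof of Corollary 1

For $h\in\mathcal H_T$, independence of $t$ and $u$ gives $E_0(h\mid u)=0$, so $E_0\{(y-m_0)h\}=E_0(hm)$. With $U(h)=H^2E_0h^2/\{E_0(hm)\}^2$, it follows that

$$
E_0\big[\{y-m_0-Hh/E_0(hm)\}^2\big]=U(h)-H .
$$

Moreover,

$$
qH\le E\{(1-\pi)(y-\theta)^2\}\le(1-\pi_-)\operatorname{var}(y)\le\pi_-\operatorname{var}(y).
$$

Thus $V_0=\operatorname{var}(y)-qH/\pi_-$ is nonnegative. Every $h\in\mathcal H_T$ has $U(h)\ge U(m)$, and (S9) gives $U(h_{\lambda_T})\le U(m)/c_*$. Therefore

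$$
V_\theta(h)\ge V_0+\frac{qU(m)}{\pi_+},\qquad V_\theta(h_{\lambda_T})\le V_0+\frac{qU(m)}{c_*\pi_-}.
$$

The ratio of the right sides is at least $c_*\pi_-/\pi_+$. ∎

## Proof of Theorem 3

Let $\|\nu\|_K=\|\int\phi_\xi\,\nu(d\xi)\|$, so that $\|\nu\|_K^2=\iint K(\xi-\xi')\,\nu(d\xi)\nu(d\xi')$. This norm is translation invariant, increasing on positive measures, and bounded by total variation. By (S1),

$$
\operatorname{eff}(h_{b,\lambda})^{1/2}=\frac{\int d^{2b}\,d\lambda}{\|\mu\|_K\,\|d^{2b-1}\lambda\|_K}.\tag{S10}
$$

The case $b=0$ follows from Theorem 4(i), which is proved independently below. For $b>0$, put $\ell_b(s)=\int e^{-2b|\xi-s|}\lambda(d\xi)$.

*The case $0<b\le1/2$.* For $\mu=\varepsilon_s$ we have $d^{2b-1}\ge1$, so the efficiency is at most $\ell_b(s)^2/\|\lambda\|_K^2$. The Fourier transforms of $e^{-2b|s|}$ and $K$ satisfy

$$
\left(\frac{4b}{4b^2+\tau^2}\right)^2\le\frac1{2b^2}\cdot\frac2{1+\tau^2}.
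$$

By Plancherel's theorem, $\int\ell_b^2\le\|\lambda\|_K^2/(2b^2)$. Averaging over $|s|\le T$ gives $G_T(b,\lambda)\le1/(4b^2T)$.

*The case $b>1/2$: a good scale is nearly uniform.* Let $s$ minimize and $s'$ maximize $\ell_b$ on $[-T,T]$. Take $\mu=\varepsilon_s+\eta\varepsilon_{s'}$ with $\eta^{2b}=\ell_b(s)/\ell_b(s')$. Minkowski's inequality gives $\int d^{2b}\,d\lambda\le4^b\ell_b(s)$. Also $\|\mu\|_K\ge1$, and

$$
\|d^{2b-1}\lambda\|_K\ge\langle h_{b,\lambda},\phi_{s'}\rangle\ge\eta^{2b-1}\ell_b(s')=\ell_b(s)/\eta .
$$

Hence

$$
G_T(b,\lambda)\le16^b(\min\ell_b/\max\ell_b)^{1/b},\tag{S11}
$$

which contains (6).

*Reduction to Lebesgue measure.* We average over translations, in the manner of the Hunt–Stein theorem. Suppose that $G_T(b,\nu_T)\ge c_0>0$ along a sequence $T\to\infty$. Normalize $\nu_T$ so that $\max_{[-T,T]}\ell_b=1$. Every unit interval then has $\nu_T$-mass at most $e^{2b}$. By (S11), $\min_{[-T,T]}\ell_b$ is bounded away from zero.

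The average of the translates of $\nu_T$ by $s\in[-T/2,T/2]$ has density

$$
w_T(\xi)=T^{-1}\nu_T[\xi-T/2,\xi+T/2].
$$

These densities are uniformly bounded, and $|w_T(\xi)-w_T(0)|\le2e^{2b}(1+|\xi|)/T$. Along a subsequence they therefore converge pointwise to a constant. The constant is positive, because $\int e^{-2b|\xi|}w_T(\xi)\,d\xi$ is the average of $\ell_b$ over $[-T/2,T/2]$.

Fix a compactly supported $\mu$. For large $T$, all its translates by $|s|\le T/2$ lie in the window. So the inequality

$$
c_0^{1/2}\,\|\mu\|_K\,\|d^{2b-1}\lambda\|_K\le\int d^{2b}\,d\lambda\tag{S12}
$$

holds whenever $\lambda$ is a translate of $\nu_T$ by $|s|\le T/2$. By the triangle inequality it holds for $\lambda=w_T\,d\xi$. Since $d^{2b-1}$ decays exponentially, dominated convergence shows that it holds for Lebesgue measure on $\mathbb R$.

*Conclusion.* If $b=1$, the staircases in the proof of Theorem 2 force $c_0\le c_*$. Together with Theorem 2, this gives the limit $c_*$.

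If $b\ne1$, take $\mu=\sum_{j=0}^M\mu_j\varepsilon_{jL}$ and let $L\to\infty$. For each $r>0$, the function $d^r-\sum_j\mu_j^re^{-r|\xi-jL|}$ tends to zero in $L^1$, by dominated convergence on the set of points nearest to each atom. With $\lambda$ equal to Lebesgue measure, the square of (S10) therefore tends to

$$
C_b\,\frac{(\sum_j\mu_j^{2b})^2}{(\sum_j\mu_j^2)(\sum_j\mu_j^{4b-2})},
$$

where $C_b\le1$ is its value for a single atom. Choose $\mu_0=1$ and $\mu_j=M^{-1/(2b)}$ for $j\ge1$. The limit is then at most $4/\{(1+M^{1-1/b})(1+M^{1/b-1})\}$. This tends to zero as $M\to\infty$, contradicting (S12). ∎

## Proof of Theorem 4

(i) Normalize $\lambda$ to be a probability measure. By symmetry we may assume that $\lambda[-T,0]\ge1/2$. For $m=\phi_T$ we have $\|m\|=\langle h_{0,\lambda},m\rangle=1$, while

$$
\|h_{0,\lambda}\|^2=\iint e^{2\{T-\max(\xi,\xi')\}}\lambda(d\xi)\lambda(d\xi')\ge\tfrac14e^{2T}+\tfrac34 .
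$$

For (ii) and (iii), note that the optimal combination of given functions has efficiency $\|\Pi m\|^2/\|m\|^2$, where $\Pi$ is the projection on their span. Let $\nu$ be half the sum of Lebesgue measure on $[-T,T]$, $\varepsilon_{-T}$ and $\varepsilon_T$. Its mass is $1+T$, and $K*\nu=1$ on $[-T,T]$.

(ii) Take $\mu=\nu$, so that $\|m\|^2=1+T$ and $d=1$ on the window. Given thresholds $\xi_1<\dots<\xi_J$, put $r_j=e^{\xi_{j-1}-\xi_j}$ for $j\ge2$. The functions $\phi_{\xi_1}$ and $\phi_{\xi_j}-r_j\phi_{\xi_{j-1}}$ are orthogonal by (2). Hence

$$
\|\Pi m\|^2=1+\sum_{j=2}^J\frac{(1-r_j)^2}{1-r_j^2}\le J .
$$

(iii) Let $f$ be a unit vector and put $\zeta(s)=\langle f,\phi_s\rangle$. Using $2\zeta(s)\zeta(s')\le\zeta(s)^2+\zeta(s')^2$ and $K*\nu=1$, we find

$$
\int\zeta^2\,d\nu=\Big\langle f,\int\zeta(s)\phi_s\,\nu(ds)\Big\rangle\le\|\zeta\nu\|_K\le\Big(\int\zeta^2\,d\nu\Big)^{1/2}.
$$

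Thus $\int\zeta^2\,d\nu\le1$. Summing over an orthonormal basis of the span gives $\int\|\Pi\phi_s\|^2\,\nu(ds)\le J$. Some $s$ in the window therefore has $\|\Pi\phi_s\|^2\le J/(1+T)$, and $m=\phi_s$ is the required first stage. ∎
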